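# A Short Proof of the Growth Criterion for Extreme Order Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the expected $\ell$-th largest of $n$ independent samples grow, if the samples come from a fixed non-negative distribution with finite mean? For fixed $\ell\ge2$, Correa, Mallmann-Trenn and Romero showed that a non-decreasing rate $g(n)$ is attainable exactly when $\sum_n g(n)/n^2$ converges.

We give a self-contained proof that takes a few lines in each direction. Necessity comes from a telescoping sum, obtained by deleting one sample at random. Sufficiency comes from an explicit distribution and one use of Markov's inequality. No binomial probability has to be estimated. The same distribution also gives the converse of their necessary condition under a finite $p$-th moment.

## 1 Introduction

A basic question about a random sample is how large its top few values can be. Consider i.i.d. non-negative random variables $X_1,\dots,X_n$ with distribution $F$, and sort them as
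$$X_{1:n}\le X_{2:n}\le\dots\le X_{n:n}.$$
For $n\ge\ell$, write $M_\ell(n)=M_\ell^F(n)=\mathbb E[X_{n-\ell+1:n}]$ for the expected $\ell$-th maximum. The distribution stays fixed as $n$ grows. Throughout, $M_\ell(n)=\Omega(g(n))$ means that $M_\ell(n)\ge c\,g(n)$ for some $c>0$ and all sufficiently large $n$.

For $\ell=1$, a finite mean forces $M_1(n)=o(n)$, by a theorem of Downey [6], and every sublinear rate can be reached [4]. Correa, Mallmann-Trenn and Romero [3] discovered that the answer is different for $\ell\ge2$. Their main result says that a non-decreasing rate $g$ can be reached if and only if $\sum_n g(n)/n^2<\infty$. For instance, $n/(\log n\,(\log\log n)^{1.01})$ can be reached, while $n/(\log n\log\log n)$ cannot.

In this paper we derive that criterion, in full generality, from two elementary lemmas.

### 1.1 Additional Related Work

The only earlier proof we know of is the one in [3]. It places $F$ between two discrete "escalator" distributions and expands their expected order statistics in binomial tails. It bounds those tails in two regimes, using a monotonicity lemma in one and a Poisson comparison in the other. This yields a two-sided estimate of $M_\ell^F(n)$ for every $F$ [3, Theorem 1], from which both directions of the criterion are deduced. We neither use nor reprove that estimate. We do keep from [3] the idea of summing $M_2(n)$ against weights of order $n^{-2}$.

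Our tools are classical. The recurrence behind Lemma 1 is a case of the "triangle rule" for moments of order statistics, which goes back to Cole [2]. Its proof by random deletion is standard; see David and Nagaraja [5]. The weights $1/(n(n-1))$ appear as an offspring distribution in the work of Bollobás et al. [1] on bootstrap percolation, and integrating their binomial identity for that distribution is another route to Lemma 1. The distribution in Lemma 2 comes from the usual quantile transformation, which [3] uses to generate samples for simulations. What we add is the observation that these tools alone prove the criterion. We include the proofs of the classical facts about order statistics that we need.

### 1.2 Overview of our Results

In Section 2 we show that every distribution with finite mean satisfies
$$\sum_{n\ge2}\frac{M_2(n)}{n(n-1)}\le\mathbb E[X_1].$$
In Section 3 we show that the distribution of $g(\lfloor 2\ell/U\rfloor)$, with $U$ uniform on $(0,1)$, satisfies $M_\ell(n)\ge g(n)/2$ for every $n\ge\ell$. Section 4 combines these facts into the criterion (Theorem 1) and extends it to higher moments (Corollary 1). The complete proof of the criterion is in Appendix A.

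## 2 Reducing to the Expected Maximum

Since $M_\ell(n)\le M_2(n)$ for $\ell\ge2$, we need an upper bound only for the second maximum.

**Lemma 1** (Proof in Appendix A.1). *If $F$ has finite expectation, then*
$$\sum_{n=2}^\infty\frac{M_2^F(n)}{n(n-1)}\le\mathbb E[X_1].$$

The reason is that the $n$-th term equals the decrease from $M_1(n-1)/(n-1)$ to $M_1(n)/n$. This also explains why the first two maxima behave differently. The sequence $M_1(n)/n$ may tend to zero as slowly as we like, but its decrements, which determine $M_2$, must be summable.

## 3 Attaining a Prescribed Growth Rate

For the $\ell$-th maximum to reach $g(n)$, we need $\ell$ of the $n$ samples to reach it. We therefore give each sample a chance of at least $2\ell/n$ of doing so, for all $n\ge2\ell$ simultaneously.

**Lemma 2** (Proof in Appendix A.2). *Let $\ell\ge1$ be an integer and let $g:\{1,2,\dots\}\to[0,\infty)$ be non-decreasing. Let $F$ be the distribution of*
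$$X=g(\lfloor 2\ell/U\rfloor),$$
*where $U$ is uniform on $(0,1)$. Then*
$$\mathbb E[X]\le2\ell\sum_{k=1}^\infty\frac{g(k)}{k^2}\qquad\text{and}\qquad M_\ell^F(n)\ge\frac{g(n)}2\quad\text{for all }n\ge\ell.$$

Monotonicity is the only regularity that the lemma asks of $g$. In comparison, the construction in [3, Appendix A.7] has step sizes proportional to $g(k)-(k/(k+1))^\ell g(k+1)$. These are all non-negative only when $g(k)/k^\ell$ is non-increasing. For a rate such as $g(n)=2^{\lfloor\log_4n\rfloor}$, that construction needs an additional smoothing step, whereas Lemma 2 applies directly.

## 4 Main Result

The following is Theorem 2 of [3]. Lemma 1 gives one direction and Lemma 2 gives the other.

**Theorem 1** (Proof in Appendix A.3). *Let $\ell\ge2$ be an integer and let $g:\{1,2,\dots\}\to[0,\infty)$ be non-decreasing. The following are equivalent:*

1. *Some distribution $F$ on $[0,\infty)$ with finite expectation satisfies $M_\ell^F(n)=\Omega(g(n))$.*
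2. $\sum_n g(n)/n^2<\infty$.

Now let $p>1$, and suppose that $\mathbb E[X_1^p]<\infty$ and $M_\ell(n)=\Omega(g(n))$. As observed in [3], Jensen's inequality gives
$$\mathbb E[X_{n-\ell+1:n}^p]\ge M_\ell(n)^p=\Omega(g(n)^p).$$
Theorem 1, applied to the samples $X_i^p$, then shows that $\sum_n g(n)^p/n^2<\infty$. This is Corollary 1 of [3].

Conversely, suppose that this series converges, and take $X$ as in Lemma 2, so that $M_\ell(n)\ge g(n)/2$. The first bound of that lemma, applied to the function $g^p$, gives $\mathbb E[X^p]<\infty$. Thus the necessary condition is also sufficient.

**Corollary 1.** *Let $p>1$, and let $\ell$ and $g$ be as in Theorem 1. Some distribution $F$ on $[0,\infty)$ with finite $p$-th moment satisfies $M_\ell^F(n)=\Omega(g(n))$ if and only if $\sum_n g(n)^p/n^2<\infty$.*

## 5 Conclusion and Future Work

The series $\sum_n g(n)/n^2$ has a direct meaning in each half of the proof. Up to constant factors, it is dominated by a telescoping sum in one half, and it bounds the mean of the required distribution in the other. Neither half needs to determine the order of $M_\ell^F(n)$ for a general $F$. Our arguments do not address the joint behavior of the top samples, such as the question raised in [3] about the distribution of $X_{n:n}/X_{n-1:n}$.

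## A Technical Appendix

### A.1 Proof of Lemma 1

*Proof.* All expectations below are finite, since $M_1(n)\le n\,\mathbb E[X_1]$. Draw $n\ge2$ samples and delete one, chosen uniformly and independently of their values. This leaves $n-1$ i.i.d. samples. With probability $1/n$ we delete the top sample (ties broken by index), and the maximum becomes $X_{n-1:n}$. Otherwise it stays $X_{n:n}$. Hence
$$M_1(n-1)=\frac{n-1}{n}M_1(n)+\frac1nM_2(n).$$
Dividing by $n-1$ and summing gives, for every $N\ge2$,
$$\sum_{n=2}^N\frac{M_2(n)}{n(n-1)}=\sum_{n=2}^N\left(\frac{M_1(n-1)}{n-1}-\frac{M_1(n)}{n}\right)=\mathbb E[X_1]-\frac{M_1(N)}N\le\mathbb E[X_1].\qquad\square$$

### A.2 Proof of Lemma 2

*Proof.* The variable $\lfloor2\ell/U\rfloor$ equals $k$ exactly when $2\ell/(k+1)<U\le2\ell/k$. This event has probability at most $2\ell/k^2$, which proves the bound on $\mathbb E[X]$.

Let $U_0,U_1,\dots,U_n$ be independent copies of $U$, and set $X_i=g(\lfloor2\ell/U_i\rfloor)$ for $1\le i\le n$. Let $U_{\ell:n}$ be the $\ell$-th smallest of $U_1,\dots,U_n$. The rank of $U_0$ among all $n+1$ variables is uniform, so
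$$\mathbb E[U_{\ell:n}]=\mathbb P[U_0<U_{\ell:n}]=\frac{\ell}{n+1}.$$
By Markov's inequality, $U_{\ell:n}\le2\ell/n$ with probability at least $1/2$. On this event, at least $\ell$ indices $i\in\{1,\dots,n\}$ satisfy $\lfloor2\ell/U_i\rfloor\ge n$, and hence $X_i\ge g(n)$. Since the samples are non-negative, $M_\ell(n)\ge g(n)/2$. $\square$

### A.3 Proof of Theorem 1

*Proof.* If the first statement holds, there are $c>0$ and $n_0\ge\ell$ such that $c\,g(n)\le M_\ell(n)\le M_2(n)$ for all $n\ge n_0$. Lemma 1 then gives $\sum_{n\ge n_0}g(n)/n^2\le\mathbb E[X_1]/c<\infty$.

If the second statement holds, the distribution of Lemma 2 has finite expectation and satisfies $M_\ell(n)\ge g(n)/2$ for all $n\ge\ell$. $\square$
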